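# Sharp Local Complexity and Risk Bounds for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent neural networks (RNNs) are usually fitted by empirical risk minimization (ERM), and a Bernstein condition is expected to make their excess risk decay like $1/n$. Cheng, Huang and Ma stated such a bound for norm-constrained vanilla RNNs of width $d$. For contractive networks it has order $d^2\log d/n$ at every sequence length $t$. In this paper, we determine what can be achieved in that setting. For ReLU, the minimax excess cross-entropy risk has order $d^2\log n/n$. For $\tanh$, and for every other nonlinear analytic activation, it has order
$$\frac{d^2}{n}\,\log\frac{\log n}{\log d}$$
as soon as $t$ exceeds this iterated logarithm. Both results hold for all $n$ above a fixed power of $d$, with constants free of $n$, $d$ and $t$, and ERM attains both rates. As $n\to\infty$, no activation that is nonlinear near the origin has a better rate than $\tanh$. Thus no estimator satisfies the stated bound for all $n$, while for $\tanh$ the customary factor $\log n$ can be reduced exponentially. We also find the corresponding orders of the local Rademacher complexity.

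## 1. Introduction

Recurrent neural networks read a sequence one element at a time and summarize the past in a hidden state. They are a standard model for speech, text and time series. Because the same weights act at every step, the number of parameters does not grow with the length of the input. When the state update is a contraction, one also expects the length to have no effect on the difficulty of learning.

Most of the statistical theory of RNNs concerns the generalization error. Koiran and Sontag [2] bounded their VC dimension, and norm-based bounds were developed in [3, 4, 5]. Uniform bounds of this kind give excess risks of order $n^{-1/2}$. Faster rates follow from a Bernstein condition together with a bound on the local Rademacher complexity [6]. Counting parameters bounds this complexity, at radius $r$, by a multiple of $rd\sqrt{\log(1/r)/n}$. The resulting excess risk has order $d^2\log n/n$.

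Cheng, Huang and Ma [1] stated that the logarithms of $r$ and $n$ can be dropped for every Lipschitz activation. Their Theorem 3 gives a local complexity that is linear in $r$, and their Theorem 4 gives an excess risk proportional to $1/n$. The constants depend on the distribution only through the Bernstein condition, and they stay bounded in $t$ for contractive networks. No lower bound accompanies these statements.

In this paper, we find the factor that must multiply $d^2/n$. It depends on the regularity of the activation. A kink at the origin makes the whole factor $\log n$ necessary. For analytic activations the factor is an iterated logarithm, and neither side of this result follows from counting parameters.

For the lower bound, we construct a network whose recurrent matrix has rank one and arbitrarily small norm. Its output shrinks at every step. Measured on a scale that shrinks faster, however, the output follows an expanding map, and each step exposes a new bit of a chosen weight. For the upper bound, we approximate the class by algebraic varieties of low degree and show that only the logarithm of the degree matters.

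## 2. Contributions and related work

Our contributions are the following. The function $L_d(n)$, defined in Section 2.1, has order $\log(\log n/\log d)$ for $n\ge d^2$.

- For every Lipschitz activation that is nonlinear near the origin, and all large $n$, we prove a minimax lower bound of order $d^2\min\{t,L_d(n)\}/n$. It holds however small the norm bounds are.
- For analytic activations, we prove that ERM has excess risk $O(d^2L_d(n)/n)$, uniformly in the input distribution and in $t$. This matches the lower bound for $t\ge L_d(n)$. For polynomial activations we obtain matching bounds at every $t$.
- For ReLU and other activations with a kink at the origin, we show that the rate is $d^2\log n/n$. The lower bound uses one known input distribution for all $n$.
- We determine the local Rademacher complexity in the same cases. Theorems 3 and 4 of [1] do not hold as stated, and our upper bounds replace them for contractive networks.

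**Table 1.** The factor multiplying $d^2/n$ for contractive RNNs, when $n\ge d^C$ and $t\ge L_d(n)$.

| Activation | Stated in [1] | Upper bound from [4, 6] | Minimax order (this paper) |
|---|---|---|---|
| ReLU, leaky ReLU, ELU, softsign | $\log d$ | $\log n$ | $\log n$ |
| $\tanh$, GELU, SiLU | $\log d$ | $\log n$ | $L_d(n)$ |

The closest minimax result for RNNs that we know is due to Du et al. [7]. For linear RNNs with Gaussian inputs, they prove a lower bound of order $d\min\{d,t\}/n$ on the squared error. Their upper bound assumes a nondegenerate design. A recent ERM bound for a nonlinear recurrent architecture [8] carries a factor $\log^5 n$.

Outside RNNs, a logarithm is known to be necessary in fast rates for certain VC classes [9]. The likelihood ratio of a multilayer network with unbounded weights can also grow logarithmically [10]. Logarithm-free results are available for analytic models at a fixed distribution [11] and for finite mixtures at a fixed true density [12], with constants that depend on that distribution. We know of no earlier network class for which an iterated logarithm was shown to be the exact minimax factor.

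Several ingredients of our proofs are borrowed. Iterating an expanding or folding map to extract bits goes back at least to [2]; see also [13]. The new point here is that this can be done inside a contraction, with any nonlinearity, and at the best possible cost. Counting separated points through Lelong's volume inequality is an idea of Gromov [14]. It lets us avoid the logarithm of the ambient dimension in the covering bounds of Zhang and Kileel [15], which would bring back $\log n$. The passage from entropy to risk follows [6, 18], and the lower bound for kinks adapts the usual method of disjoint bumps.

Section 3 treats the local Rademacher complexity and Section 4 the estimation error. Section 5 compares the results with those of [1], and Section 6 lists what remains open. The proofs are in the appendices.

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and spectral norms. For a distribution $P$, let $\|f\|_P^2=\mathbb E_P\|f(X)\|^2$. For a sample $S$, let $\|f\|_S$ be the same norm under the empirical distribution. A set is $\delta$-separated if its pairwise distances are at least $\delta$.

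The positive constants $c,C$ may change from line to line. They depend only on the activation and on the norm bounds in Assumption 1, and never on $n$, $d$, $t$ or the distribution. The relation $\asymp$ means equality up to such constants.

For $d\ge2$ and $y>0$, put
$$L_d(y)=\log\Big(2+\frac{\log(1+y)}{\log d}\Big).$$
Directly from the definition, for $\lambda\ge 1$,
$$L_d(y)\ge\log2,\qquad L_d(\lambda y)\le L_d(y)+\log\lambda,\qquad L_d(y)\le 3L_d(y^{1/4}).\tag{1}$$

## 3. Local complexity bounds of vanilla RNNs

### 3.1. Vanilla RNNs and the risk function

An input is a sequence $X=(x_1,\dots,x_t)$ in $\mathbb R^d$, where $d\ge2$. The network with parameter $\theta=(U,V,W)$ computes
$$h_0=0,\qquad u_s=Uh_{s-1}+Wx_s,\qquad h_s=\sigma(u_s),\qquad f_\theta(X)=Vh_t .$$
Here $U,W\in\mathbb R^{d\times d}$, $V\in\mathbb R^{d_y\times d}$ with $d_y\le d$, and $\sigma$ acts on each coordinate.

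Given a label $z$ and a loss $\ell$, the risk is $\mathcal R(f)=\mathbb E\,\ell(f(X),z)$. Its empirical version on $n$ independent observations is $\widehat{\mathcal R}(f)$.

### 3.2. Some assumptions

The following assumptions are in force throughout.

**Assumption 1.** For given positive numbers, $\|x_s\|\le B_x$, $\|U\|_F\le B_U$, $\|V\|_F\le B_V$, $\|W\|_F\le B_W$ and $\|U\|_{\rm op}\le M_U$.

**Assumption 2.** The activation is $\rho_h$-Lipschitz and $\sigma(0)=0$.

**Assumption 3.** The network is contractive: $\gamma:=\rho_hM_U<1$.

We call the parameters satisfying Assumption 1 admissible, and denote the class of their functions by $\mathcal F_t$. Since $\|u_s\|\le\gamma\|u_{s-1}\|+B_WB_x$, with $u_0=0$, we have
$$\|u_s\|\le H:=\frac{B_WB_x}{1-\gamma},\qquad \|h_s\|\le\rho_hH,\qquad\|f_\theta(X)\|\le\omega:=\rho_hB_VH.\tag{2}$$

**Remark.** Assumptions 1 and 2 are those of [1], and $M_U=B_U$ gives its class with Frobenius constraints only. Assumption 3 selects the regime in which its bounds are free of $t$. Enlarging the class can only increase the local complexity and the minimax risk, so our lower bounds persist without contraction.

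**Definition 1.** The activation $\sigma$ is

- *nonlinear* if it is not linear on any neighborhood of $0$;
- *kinked* if, near $0$, it equals $\sigma_+$ on $u\ge0$ and $\sigma_-$ on $u\le0$, where $\sigma_+$ and $\sigma_-$ are different convergent power series;
- *analytic* if it is nonlinear and real analytic on an open interval containing $[-H,H]$;
- *polynomial* if it is analytic and agrees with a polynomial on $[-H,H]$.

The activations in the first row of Table 1 are kinked, and those in the second are analytic.

### 3.3. Related concepts and lemmas

**Definition 2.** For $d_y=1$ and $r>0$, let
$$\eta_t(r)=\sup_{n,\,S,\,f^*\in\mathcal F_t}\ \frac{\sqrt n}{r}\ \mathbb E_\epsilon\sup_{f\in\mathcal F_t,\ \|f-f^*\|_S\le r}\ \frac1n\sum_{i=1}^n\epsilon_i\,(f-f^*)(X_i),$$
where $S=(X_1,\dots,X_n)$ and the $\epsilon_i$ are independent uniform signs.

Thus $\eta_t(r)$ is the best coefficient in a bound $\eta r/\sqrt n$ on the local Rademacher complexity at radius $r$.

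All our results rest on two lemmas. To state them, we attach two nondecreasing functions to each type of activation. A statement involving $\Gamma^\pm$ holds for every row of Table 2 that applies to $\sigma$.

**Table 2.** Lower and upper factors.

| Type | $\Gamma^-(y)$ | $\Gamma^+(y)$ |
|---|---|---|
| nonlinear | $\min\{t,L_d(y)\}$ | $\log(2+y)$ |
| kinked | $\log(2+y)$ | $\log(2+y)$ |
| analytic | $\min\{t,L_d(y)\}$ | $L_d(y)$ |
| polynomial | $\min\{t,L_d(y)\}$ | $\min\{t,L_d(y)\}$ |

**Lemma 1.** Let $S$ be any sample, $f^*\in\mathcal F_t$ and $0<\delta\le r$. If a subset of $\{f\in\mathcal F_t:\|f-f^*\|_S\le r\}$ has $M$ elements and is $\delta$-separated in $\|\cdot\|_S$, then
$$\log M\le Cd^2\big(\Gamma^+(1/r)+\log(r/\delta)\big).$$

**Lemma 2.** Let $d_y=1$ and $d\ge d_0$, where $d_0$ depends only on $\sigma$. There is $r_d>0$, independent of $t$, with the following property. For every $t\ge1$ and $0<r\le r_d$, there are an input distribution $P$ and $f_1,\dots,f_M\in\mathcal F_t$ such that
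$$\frac r4\le\|f_a-f_b\|_P\le r\quad(a\ne b),\qquad \log M\ge c\,d^2\,\Gamma^-(1/r).$$
In the last three rows of Table 2 one can take $r_d=d^{-C}$. In the kinked row, $P$ does not depend on $r$.

**Remark.** Outside the kinked row one can take $d_0=5$. For ReLU one can take $d_0=3$. The two lemmas are proved in Appendices A and B.

### 3.4. The local Rademacher complexity for kinked activations

**Theorem 1.** Let $\sigma$ be kinked, $d_y=1$ and $d\ge d_0$. For all $t\ge1$ and $0<r\le d^{-C}$,
$$\eta_t(r)\asymp d\sqrt{\log(1/r)}.$$

**Remark for Theorem 1.** No bound linear in $r$ holds, whatever its dependence on $d$, $t$ and the norms. A bounded activation does not help, since softsign is bounded and kinked.

### 3.5. The local Rademacher complexity for analytic activations

**Theorem 2.** Let $d_y=1$, $d\ge5$ and $t\ge1$.

(a) If $\sigma$ is nonlinear, then for $0<r\le r_d$,
$$\eta_t(r)\ge c\,d\sqrt{\min\{t,L_d(1/r)\}}.$$

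(b) If $\sigma$ is analytic, then (a) holds with $r_d=d^{-C}$, and for every $r>0$,
$$\eta_t(r)\le C\,d\sqrt{L_d(1/r)}.$$

(c) If $\sigma$ is polynomial, then the bound in (a) is sharp up to a constant for every $t$.

**Remark for Theorem 2.** Letting $r\to0$ in (a) shows that a coefficient valid at all radii is at least $cd\sqrt t$, however strongly the network contracts.

The idea behind the two bounds is as follows. The first input of a sequence selects one of about $d^2$ weights. Each later input folds the current range of outputs about its midpoint. After $m$ steps the output reveals the $m$-th bit of the selected weight, at amplitude $d^{-e^{O(m)}}$. Giving the faint outputs more probability makes all these bits equally visible in $L_2(P)$. This is possible for $m$ up to order $L_d(1/r)$.

Conversely, on small sets of parameters and to accuracy $r$, the network is a polynomial in its weights of degree $K=O(1+\log(1/r)/\log d)$. A polynomial map of degree $K$ has local entropy $O(1+\log K)$ per parameter.

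## 4. Estimation error bounds of vanilla RNNs

Let $f^*$ minimize $\mathcal R$ over $\mathcal F_t$, and write $\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)$. As in [1], we allow approximate ERM, meaning any $\widehat f\in\mathcal F_t$ with
$$\widehat{\mathcal R}(\widehat f)\le\min_{f\in\mathcal F_t}\widehat{\mathcal R}(f)+\Delta.$$

**Condition 1 (Lipschitz loss and Bernstein condition).** The loss is $\rho$-Lipschitz in its first argument, and $\|f-f^*\|_P^2\le A\,\mathcal E(f)$ for all $f\in\mathcal F_t$.

**Theorem 3.** Let $d_y\le d$ and suppose Condition 1 holds. For all $n,t\ge1$ and $\xi>0$, with probability at least $1-e^{-\xi}$,
$$\frac1A\|\widehat f-f^*\|_P^2\le\mathcal E(\widehat f)\le C(A\rho^2+\rho)\,\frac{d^2\,\Gamma^+(n)+\xi}{n}+2\Delta .$$

Theorem 3 allows several outputs and does not require a correctly specified model. For the lower bound, the simplest classification model suffices.

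Take $d_y=1$, $z\in\{0,1\}$ and the cross-entropy loss $\ell(y,z)=\log(1+e^y)-zy$. In the *logistic model* $(P,f^*)$, we have $X\sim P$ and $\mathbb P(z=1\mid X)=\pi(f^*(X))$, where $f^*\in\mathcal F_t$ and $\pi(y)=1/(1+e^{-y})$. The second derivative of the loss is $\pi'$. Taylor's formula therefore gives, for every measurable $f$ with $|f|\le\omega$,
$$\frac{\pi'(\omega)}2\|f-f^*\|_P^2\le\mathcal E(f)\le\frac18\|f-f^*\|_P^2.\tag{3}$$
Hence every logistic model satisfies Condition 1 with the same constants, $\rho=1$ and $A=2/\pi'(\omega)$.

**Theorem 4.** For each $d\ge d_0$ there is $n_d$, independent of $t$, such that the following holds. For all $n\ge n_d$ and $t\ge 1$, there is an input distribution $P$ for which every estimator $\widehat f$ satisfies
$$\sup_{f^*\in\mathcal F_t}\ \mathbb P_{(P,f^*)}\Big(\mathcal E(\widehat f)\ge c\,\frac{d^2\,\Gamma^-(n)}{n}\Big)\ge\frac17 .$$
The estimator may know $P$ and need not take values in $\mathcal F_t$. In the last three rows of Table 2 one can take $n_d=d^C$. In the kinked row, $P$ does not depend on $n$.

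Let $\mathcal M_{n,t}=\inf_{\widehat f}\sup_{(P,f^*)}\mathbb E\,\mathcal E(\widehat f)$ be the minimax risk over logistic models. Integrating the tail bound of Theorem 3 with $\Delta=0$, and applying Theorem 4, gives our main result.

**Corollary 1.** For $d\ge d_0$ and $n\ge d^C$,
$$\mathcal M_{n,t}\asymp\frac{d^2}{n}\times\begin{cases}\log n,&\sigma\text{ kinked},\ t\ge1,\\ L_d(n),&\sigma\text{ analytic},\ t\ge L_d(n),\\ \min\{t,L_d(n)\},&\sigma\text{ polynomial},\ t\ge1.\end{cases}$$
ERM attains each of these rates.

**Remark.** The requirement $t\ge L_d(n)$ admits sample sizes that are doubly exponential in $t$. The third case shows that it cannot be removed for analytic activations in general. By the first row of Table 2, every nonlinear activation has $\sup_t\mathcal M_{n,t}\ge c\,d^2\log\log n/n$ for large $n$. In this sense analytic activations are optimal.

## 5. Comparison of our bounds with other bounds

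Theorem 3 of [1] asserts a local complexity bound $\eta r/\sqrt n$ at all radii. Under Assumption 3, its coefficient $\eta$ has order $d\sqrt{\log d}$, uniformly in $t$. We read its ball as a root-mean-square ball, which is the form used with the Bernstein condition. Theorems 1 and 2(a) rule out such a coefficient, and their proofs cover both empirical and population balls. The argument in [1] truncates an entropy integral at a fixed scale and omits the remainder.

Theorem 4 of [1] then asserts an excess risk of order $d^2\log d/n$, with probability tending to one as $\eta$ grows. Logistic models meet its hypotheses, including the side condition $\omega=o(\sqrt\eta)$ as $d\to\infty$. Our Theorems 3 and 4 identify when this order is attainable uniformly in $t$:

- For ReLU, it is attainable exactly when $n\le d^{O(1)}$.
- For $\tanh$, it is attainable exactly when $n\le\exp(d^{O(1)})$. If $n\le d^{O(1)}$, it improves to $d^2/n$.
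- For every nonlinear activation, it fails for all estimators once $n$ and $t$ are large enough relative to $d$.

The order $\log n/n$ stated in [1, Theorem 1] for the global Rademacher complexity fails for a simpler reason. Repeat $n$ times an observation on which two networks have different losses. Khintchine's inequality then gives a lower bound of order $n^{-1/2}$. Lower bounds of this order are well known [19].

## 6. Discussion

For contractive RNNs, the cost of a distribution-free fast rate is set by the regularity of the activation. It is $\log n$ in the presence of a kink and $L_d(n)$ for an analytic activation.

Two ranges are not settled here. For $\tanh$ with $t\ll L_d(n)$, our lower and upper factors are $t$ and $L_d(n)$. Our lower bounds also require $n\ge d^C$, so they do not cover very wide networks. In addition, the hard distribution for analytic activations depends on $n$. That bound concerns uniform guarantees, and it is consistent with a $1/n$ rate at each fixed distribution.

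### 6.1. Other sequence models

The analytic upper bound uses the recurrence only through Lemma A.2, which gives a bounded holomorphic extension in the weights. Regularity in the inputs plays no part. An analogue of that lemma for stable LSTM or GRU cells would therefore give them the same upper bound.

## Appendix A. Proof of Lemma 1

The number of parameters is $p\le3d^2$. For real or complex matrices, write
$$|\theta|=\max\{\|U\|_{\rm op},\|V\|_{\rm op},\|W\|_{\rm op}\}.$$

### A.1. Lipschitz activations

For admissible $\theta,\theta'$, the bounds in (2) give
$$\|u_s-u_s'\|\le\gamma\|u_{s-1}-u'_{s-1}\|+(\rho_hH+B_x)|\theta-\theta'|.$$
Hence $\|f_\theta(X)-f_{\theta'}(X)\|\le C|\theta-\theta'|$, as in [1, 4]. The admissible parameters lie in a Euclidean ball of constant radius, and $|\cdot|$ is at most the Euclidean norm. Comparing volumes gives $M\le(1+C/\delta)^p$. This proves the first two rows.

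### A.2. Two auxiliary lemmas

**Lemma A.1.** Let $Q:\mathbb R^p\to\mathbb R^N$ be a polynomial map of degree at most $K$, where $K\ge1$. A $\delta$-separated subset of $Q(\mathbb R^p)$ contained in a ball of radius $r$ has at most $K^p(1+2r/\delta)^{2p}$ points.

**Proof.** Let $Z\subseteq\mathbb C^N$ be the Zariski closure of $Q(\mathbb C^p)$. It is irreducible, of dimension $k\le p$, and we may assume $k\ge1$.

The set $Z\setminus Q(\mathbb C^p)$ lies in a subvariety of smaller dimension. So a generic affine subspace of codimension $k$ meets $Z$ in $\deg Z$ points, all belonging to $Q(\mathbb C^p)$. Its preimage under $Q$ therefore has at least $\deg Z$ irreducible components. That preimage is defined by $k$ equations of degree at most $K$, so Bézout's inequality [20] allows at most $K^k$ components. Thus $\deg Z\le K^p$.

We use two classical volume bounds [16, Chapter 3]. Let $v_k$ be the volume of the unit ball of $\mathbb C^k$. For every open ball $B(y,R)\subset\mathbb C^N$,
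$$\operatorname{vol}_{2k}(Z\cap B(y,R))\le(\deg Z)\,v_kR^{2k}.$$
If $y\in Z$, Lelong's inequality says that the same volume is at least $v_kR^{2k}$.

The open balls of radius $\delta/2$ about $M$ separated points are disjoint and lie in a ball of radius $r+\delta/2$. Therefore $M(\delta/2)^{2k}\le K^p(r+\delta/2)^{2k}$. ∎

**Lemma A.2.** Let $\sigma$ be analytic. There are constants $\tau,C$ with the following property. For every admissible $\theta_0$, every $t$ and every input $X$, there is a holomorphic map on $\{\theta\in\mathbb C^p:|\theta-\theta_0|<2\tau\}$ that has norm at most $C$ and equals $f_\theta(X)$ at admissible $\theta$.

**Proof.** Choose $\rho'>\rho_h$ and $M'>M_U$ with $\rho'M'<1$. For some $\beta>0$, the restriction of $\sigma$ to $[-H,H]$ extends holomorphically to the convex set
$$\Omega=\{u\in\mathbb C:\operatorname{dist}(u,[-H,H])<\beta\},$$
with $|\sigma'|\le\rho'$ there. Choose $\tau>0$ such that
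$$2\tau\le M'-M_U,\qquad 2\tau(\rho_hH+B_x)<(1-\rho'M')\beta.$$

Run the recursion with this extension, and let $u_s^0,h_s^0$ be the trajectory of $\theta_0$. We show by induction that $\|u_s-u_s^0\|<\beta$, which is trivial for $s=0$. If it holds at time $s-1$, every coordinate of $u_{s-1}$ lies in $\Omega$. So $h_{s-1}$ is holomorphic in $\theta$, and $\|h_{s-1}-h^0_{s-1}\|\le\rho'\beta$. Now
$$u_s-u_s^0=U(h_{s-1}-h^0_{s-1})+(U-U_0)h^0_{s-1}+(W-W_0)x_s$$
has norm at most $\rho'M'\beta+2\tau(\rho_hH+B_x)<\beta$.

Finally, $\|Vh_t\|\le(B_V+2\tau)(\rho_hH+\rho'\beta)$. At admissible $\theta$, the extended recursion is the original one by (2). ∎

### A.3. Analytic and polynomial activations

The dual Sudakov inequality [17, Section 3.3] applies to any norm $\|\cdot\|_*$ on a Euclidean space. It says that the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|G\|_*)^2/\varepsilon^2)$ balls of $\|\cdot\|_*$-radius $\varepsilon$, where $G$ is standard Gaussian. For matrices with at most $d$ rows and columns, $\mathbb E\|G\|_{\rm op}\le2\sqrt d$.

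Apply this to each of $U,V,W$. After moving the centers into the admissible set, we obtain a cover of that set by at most $e^{Cd^2}$ balls
$$|\theta-\theta_0|\le\tau/\sqrt d,\qquad\theta_0\text{ admissible}.$$

Fix one such ball and an admissible $\theta$ in it. By Lemma A.2, the map $\zeta\mapsto f_{\theta_0+\zeta(\theta-\theta_0)}(X)$ is holomorphic and bounded by $C$ on a neighborhood of $|\zeta|\le\sqrt d$. Its $j$-th Taylor coefficient has norm at most $Cd^{-j/2}$. Hence the Taylor polynomial $T_K(X,\theta)$ of degree $K$ at $\theta_0$ satisfies
$$\|f_\theta(X)-T_K(X,\theta)\|\le Cd^{-K/2}.$$
This error is at most $\delta/4$ for some integer $K\ge1$ with $\log K\le C+L_d(1/\delta)$.

Let $Q(\theta)=n^{-1/2}(T_K(X_i,\theta))_{i\le n}$. Choose one parameter for each function in the separated set. Those in the fixed ball are mapped by $Q$ to a $\delta/2$-separated set inside a ball of radius $r+\delta/4$. By Lemma A.1 there are at most $K^p(6r/\delta)^{2p}$ of them. Summing over the cover and using (1),
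$$\log M\le Cd^2\big(1+L_d(1/\delta)+\log(r/\delta)\big)\le Cd^2\big(L_d(1/r)+\log(r/\delta)\big).$$

If $\sigma$ is a polynomial of degree $k$ on $[-H,H]$, induction shows that $f_\theta(X)$ agrees on admissible parameters with a polynomial of degree at most $(k+1)^t$. Lemma A.1 then also gives $\log M\le Cd^2(t+\log(r/\delta))$. Taking the smaller of the two bounds proves the last row. ∎

## Appendix B. Proof of Lemma 2

### B.1. Nonlinear, analytic and polynomial activations

Let $d\ge5$ and $q=\lfloor(d-3)/2\rfloor\ge d/6$. Choose a constant $c_0>0$ with $2c_0\le\min\{1,1/\rho_h,B_U,B_V,B_W,M_U\}$, and put
$$\kappa=c_0/d,\qquad R=\tfrac12\kappa\min\{1,B_x\}.$$
Let $\lambda$ be the affine function agreeing with $\sigma$ at $\pm R$, and let $\nu=\max_{[-R,R]}|\sigma-\lambda|$. Nonlinearity gives $\nu>0$. Since $\sigma-\lambda$ is $2\rho_h$-Lipschitz, we also have $\nu\le2\rho_hR\le1$.

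**Step 1: a fold at every small scale.** We use Schwarz's classical device of adding a parabola. Choose a sign $\varsigma$ with $\max_{[-R,R]}\varsigma(\sigma-\lambda)=\nu$. Let $u_*$ maximize
$$G(u)=\varsigma(\sigma-\lambda)(u)+\nu u^2/2$$
on $[-R,R]$. Since $G(u_*)\ge\nu$ and $R\le1$, we have $\varsigma(\sigma-\lambda)(u_*)\ge\nu/2$. The Lipschitz bound gives $|u_*|\le R-a_0$, where $a_0=\nu/(4\rho_h)$.

Define
$$\phi(a)=\varsigma\big(2\sigma(u_*)-\sigma(u_*+a)-\sigma(u_*-a)\big).$$
This function is even and $2\rho_h$-Lipschitz, and $\phi(0)=0$. The inequality $2G(u_*)\ge G(u_*+a)+G(u_*-a)$ reads
$$\phi(a)\ge\nu a^2\qquad(|a|\le a_0).\tag{B.1}$$

**Step 2: shrinking intervals.** For $w\in[-1,1]$ put
$$\chi(w)=\varsigma\kappa\big(\sigma(Rw)-\sigma(Rw+a_0)\big).$$
Then $|\chi|\le a_0$, and the values of $\chi$ at $u_*/R$ and $(u_*-a_0)/R$ differ by $\kappa\phi(a_0)$. So the range of $\chi$ contains a closed interval $I_1\subseteq[-a_0,a_0]$ of that length.

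Suppose $I_s\subseteq[-a_0,a_0]$ has center $\mu_s$ and half-length $\alpha_s>0$. Let $a_s$ maximize $\phi(a)-\phi(a/2)$ on $[0,\alpha_s]$, and call the maximum $\delta_s$. By (B.1) and telescoping over the points $2^{-l}\alpha_s$,
$$\nu\alpha_s^2\le\phi(\alpha_s)\le\sum_{l\ge0}\min\{\delta_s,\rho_h2^{-l}\alpha_s\}\le4\sqrt{\delta_s\rho_h\alpha_s}.$$
Thus $\nu^2\alpha_s^3/(16\rho_h)\le\delta_s\le\rho_ha_s$. Set
$$I_s^\pm=\mu_s\pm[a_s/2,a_s]\subseteq I_s,\qquad I_{s+1}=[\kappa\phi(a_s/2),\kappa\phi(a_s)].$$
Since $2\kappa\rho_h\le1$, we have $I_{s+1}\subseteq[-a_0,a_0]$. Its half-length $\alpha_{s+1}=\kappa\delta_s/2$ satisfies $0<\alpha_{s+1}\le a_s\le\alpha_s$.

Put $\bar d=d/\nu$. For a constant $C_1\ge1$, the preceding estimates give $\alpha_1\ge\bar d^{-C_1}$ and $\alpha_{s+1}\ge\bar d^{-C_1}\alpha_s^3$. By induction,
$$a_s\ge\alpha_{s+1}\ge\bar d^{-C_14^s}.\tag{B.2}$$

Consider the orbit
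$$y_1(w)=\chi(w),\qquad y_{s+1}(w)=\kappa\phi(y_s(w)-\mu_s).$$
Because $\phi$ is even and continuous, the map $y\mapsto\kappa\phi(y-\mu_s)$ sends each of $I_s^+$ and $I_s^-$ onto a set containing $I_{s+1}$. Choosing preimages backwards from $s=m$, we conclude that for every $b\in\{+,-\}^m$ there is $w\in[-1,1]$ with
$$y_s(w)\in I_s^{b_s}\qquad(1\le s\le m).\tag{B.3}$$

**Step 3: the network.** Fix numbers $w_{ij}\in[-1,1]$ for $i,j\le q$. Write $\tilde x=\kappa x$ for the rescaled current input, with coordinates $\tilde x^{(i)}$. Write $y=Vh$ for the output computed from the previous state. We use the following $2q+3$ neurons and set all other weights to zero.

| Neuron | Pre-activation | Output weight |
|---|---|---|
| pair $j$, first | $\sum_{i\le q}w_{ij}\tilde x^{(i)}$ | $\varsigma\kappa$ |
| pair $j$, second | $\sum_{i\le q}w_{ij}\tilde x^{(i)}+\tilde x^{(q+j)}$ | $-\varsigma\kappa$ |
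| fold, center | $\tilde x^{(2q+1)}$ | $2\varsigma\kappa$ |
| fold, two sides | $\tilde x^{(2q+1)}\pm(y-\tilde x^{(2q+2)})$ | $-\varsigma\kappa$ each |

The only nonzero rows of $U$ are $V$ and $-V$. Every entry of $U,V,W$ is at most $2\kappa$ in absolute value. Each Frobenius norm is therefore at most $2c_0$, and the network is admissible.

For $i,j\le q$ and $1\le s\le t$, let $X^{ijs}$ consist of $t-s$ zeros followed by the $s$ inputs with rescaled values
$$Re_i+a_0e_{q+j},\quad u_*e_{2q+1}+\mu_1e_{2q+2},\quad\dots,\quad u_*e_{2q+1}+\mu_{s-1}e_{2q+2}.$$
Each input has norm at most $\sqrt2R/\kappa\le B_x$.

The zeros leave the state at $0$. At the first nonzero input, the fold neurons have pre-activation $0$, and the two neurons of every pair other than $j$ cancel. The output is $\chi(w_{ij})$. At each later input, all pairs have pre-activation $0$, and the fold neurons perform one step of the orbit. Therefore
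$$f(X^{ijs})=y_s(w_{ij}).$$

**Step 4: the packing.** Let $r\le\bar d^{-4C_1}$. Let $m\ge1$ be the largest integer with $m\le t$ and $\bar d^{-C_14^m}\ge r$. If $m<t$, then $\log(1/r)/\log\bar d<C_14^{m+1}$. In either case,
$$m\ge c\min\{t,L_{\bar d}(1/r)\}.\tag{B.4}$$

Put $J=q^2m$. Let $P$ give mass $r^2/(4Ja_s^2)$ to each $X^{ijs}$ with $s\le m$, and the remaining mass to the zero sequence. This is possible because $a_s\ge r$ by (B.2).

Apply (B.3) separately to each $w_{ij}$. For every sign array $b=(b_{ijs})$, we obtain $f_b\in\mathcal F_t$ with $f_b(X^{ijs})\in I_s^{b_{ijs}}$. Two such values differ by at most $2a_s$, and by at least $a_s$ when the signs differ. Writing $\operatorname{Ham}$ for Hamming distance,
$$\frac{r^2}{4J}\operatorname{Ham}(b,b')\le\|f_b-f_{b'}\|_P^2\le r^2.$$

By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most $2^Je^{-J/8}$ arrays. Greedy selection gives $M\ge e^{J/8}$ arrays at pairwise distance at least $J/4$. Their functions are $r/4$-separated, and $\log M\ge cd^2m$.

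**Step 5: the threshold.** For fixed $d$, the ratio $L_{\bar d}(y)/L_d(y)$ tends to $1$ as $y\to\infty$. So (B.4) proves the nonlinear row for a small enough $r_d$ that does not depend on $t$.

If $\sigma$ is analytic, then $\sigma(u)=\sigma'(0)u+\beta u^k+O(u^{k+1})$ for some $k\ge2$ and $\beta\ne0$. Taking the constant $c_0$ small enough gives
$$4\nu\ge|\sigma(R)-2\sigma(R/2)+\sigma(0)|\ge cR^k.$$
Hence $\bar d\le d^C$ and $L_{\bar d}\ge cL_d$. We may then take $r_d=d^{-C}$, which proves the last two rows. ∎

### B.2. Kinked activations

Write $\sigma_+(u)-\sigma_-(u)=\beta u^k+O(u^{k+1})$, with $\beta\ne0$ and $k\ge1$. Put $c_l=(-1)^l\binom{k+1}{l}$ and
$$D_v(u)=\sum_{l=0}^{k+1}c_l\,\sigma(u-lv),\qquad \Psi(y)=\sum_{l=0}^{k+1}c_l\,(y-l)_+^k.$$
Then $D_0=0$. The spline $\Psi$ vanishes outside $[0,k+1]$ and equals $y^k$ on $[0,1]$. Uniformly for small $|u|$ and small $v>0$,
$$D_v(u)=\beta v^k\big(\Psi(u/v)+O(v)\big).\tag{B.5}$$
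Indeed, if $u\notin[0,(k+1)v]$, all the nodes $u-lv$ lie on one side of $0$. Then $D_v(u)$ is a difference of order $k+1$ of an analytic function, so it is $O(v^{k+1})$. Otherwise all nodes are $O(v)$, and (B.5) follows from $\sigma(y)=\sigma_-(y)+\beta y_+^k+O(|y|^{k+1})$.

Let $d\ge k+2$ and $q=\lfloor d/(k+2)\rfloor$, so that $2q+1\le d$. Let $X^{ij\zeta}$ be zero except for
$$x_t=\tfrac12B_x(e_i+e_{q+j}+\zeta e_{2q+1}).$$
Under $P$, the triple $(i,j,\zeta)$ is uniform on $\{1,\dots,q\}^2\times[0,1]$. This distribution does not depend on $r$.

Put $N=\lfloor r^{-1/(2k+2)}\rfloor$ and $v=N^{-2}$. For $b\in\{0,\dots,N-1\}^{q\times q}$, take $U=0$ and use neurons $(j',l)$ with $j'\le q$ and $0\le l\le k+1$. Choose $W$ so that, on $X^{ij\zeta}$, neuron $(j',l)$ has final pre-activation
$$(k+1)v(N\zeta-b_{ij'})-lv\,\mathbf 1\{j'=j\}.$$
This expression is linear in $x_t$, with coefficients $O(1/N)$. Give the neuron output weight $\kappa c_l$, where $0<\kappa\le1/N$ is chosen below. For $r\le d^{-C}$ with $C$ large, $N/d$ exceeds any prescribed constant. The network is then admissible and (B.5) applies.

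The groups with $j'\ne j$ cancel because $D_0=0$. So $f_b(X^{ij\zeta})$ depends on $b$ only through $b_{ij}$, and
$$f_b(X^{ij\zeta})=\kappa\beta v^k\big(\Psi((k+1)(N\zeta-b_{ij}))+O(N^{-2})\big).$$
The $N$ translates of $\Psi$ in this formula have disjoint supports up to endpoints. Their common $L_2[0,1]$ norm is $c_\Psi N^{-1/2}$, where $c_\Psi>0$ depends only on $k$.

Choose $\kappa$ so that $\kappa|\beta|v^kc_\Psi N^{-1/2}=r/2$. Then $\kappa\le CN^{-3/2}\le1/N$, as required. For fixed $(i,j)$, the $L_2[0,1]$ distance between $f_b$ and $f_{b'}$ is zero if $b_{ij}=b'_{ij}$. Otherwise it is $\frac r2(\sqrt2+O(N^{-3/2}))$, which lies in $[r/2,r]$.

Hence $r/4\le\|f_b-f_{b'}\|_P\le r$ whenever $\operatorname{Ham}(b,b')\ge q^2/4$. For $N\ge16$, greedy selection gives at least
$$\frac{N^{q^2}}{2^{q^2}N^{q^2/4}}\ge N^{q^2/2}$$
such arrays. Thus $\log M\ge cd^2\log(2+1/r)$. ∎

## Appendix C. Proof of Theorems 1 and 2

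**Upper bounds.** We prove a slightly more general estimate, for any $d_y\le d$. Let $\varphi_1,\dots,\varphi_n$ be $\Lambda$-Lipschitz real functions on the ball of radius $\omega$, with $\varphi_i(f^*(X_i))=0$. The process $n^{-1}\sum_i\epsilon_i\varphi_i(f(X_i))$ vanishes at $f^*$ and has sub-Gaussian increments for the metric $\Lambda\|f-g\|_S/\sqrt n$. Dudley's entropy integral [17] and Lemma 1 give
$$\begin{aligned}\mathbb E_\epsilon\sup_{\|f-f^*\|_S\le r}\Big|\frac1n\sum_i\epsilon_i\varphi_i(f(X_i))\Big|&\le\frac{C\Lambda d}{\sqrt n}\int_0^r\sqrt{\Gamma^+(1/r)+\log(r/\delta)}\,\mathrm d\delta\\&\le C\Lambda rd\sqrt{\frac{\Gamma^+(1/r)}n}.\end{aligned}\tag{C.1}$$
Taking $d_y=1$ and $\varphi_i(y)=y-f^*(X_i)$ yields $\eta_t(r)\le Cd\sqrt{\Gamma^+(1/r)}$.

**Lower bounds.** Apply Lemma 2 at radius $r/2$ and put $f^*=f_1$. Draw $X_1,X_2,\dots$ independently from $P$. Fix a realization along which the empirical Gram matrix of the functions $f_a-f_1$ converges to their Gram matrix under $P$. For large $n$, every $f_a$ lies within $r$ of $f^*$ in both the empirical and the population norm.

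By the Lindeberg central limit theorem, the vector $\big(n^{-1/2}\sum_i\epsilon_i(f_a-f_1)(X_i)\big)_{a\le M}$ converges in law to a centered Gaussian vector $(G_a)$. This vector satisfies $\mathbb E(G_a-G_b)^2\ge r^2/64$ for $a\neq b$. The second moments are bounded, so the expected maxima converge as well. Sudakov's minoration [17] gives $\mathbb E\max_aG_a\ge cr\sqrt{\log M}$.

Therefore $\eta_t(r)\ge cd\sqrt{\Gamma^-(1/r)}$. Both theorems now follow from Table 2. ∎

## Appendix D. Proof of Theorem 3

Put $D=d^2\Gamma^+(n)\ge1$. For $r>0$, let $\mathcal B_r=\{f\in\mathcal F_t:\|f-f^*\|_P\le r\}$, and define
$$Z(r)=\sup_{f\in\mathcal B_r}\big|\mathcal E(f)-\widehat{\mathcal R}(f)+\widehat{\mathcal R}(f^*)\big|,\qquad\widehat r=\frac1n+\sup_{f\in\mathcal B_r}\|f-f^*\|_S.$$
These suprema are measurable because $f_\theta$ is continuous in $\theta$. Note that $\Gamma^+(1/\widehat r)\le\Gamma^+(n)$.

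The functions $\varphi_i(y)=\|y-f^*(X_i)\|^2$ are $4\omega$-Lipschitz on the ball of radius $\omega$. Symmetrization, followed by (C.1) at radius $\widehat r$ conditionally on the sample, gives
$$\mathbb E\widehat r^{\,2}\le 2n^{-2}+2r^2+C\sqrt{D/n}\ \mathbb E\widehat r.$$
Hence $\mathbb E\widehat r\le C(r+\sqrt{D/n})$. The same argument with $\varphi_i(y)=\ell(y,z_i)-\ell(f^*(X_i),z_i)$ yields
$$\mathbb EZ(r)\le C\rho\big(r\sqrt{D/n}+D/n\big).$$

We next use Talagrand's inequality [18, Chapter 5]. Let $Z$ be the supremum of the absolute centered empirical means over a class bounded by $b$, with variances at most $v$. Then $Z\le2\mathbb EZ+C(\sqrt{vx/n}+bx/n)$ with probability at least $1-e^{-x}$. Here $b=2\rho\omega$ and $v=\rho^2r^2$, so with that probability
$$Z(r)\le C\rho\Big(r\sqrt{\frac{D+x}n}+\frac{D+x}n\Big).\tag{D.1}$$

Let $\varepsilon=C_2(A\rho^2+\rho)(D+\xi)/n$. For each $j\ge1$, apply (D.1) with $r_j^2=2^jA\varepsilon$ and $x=\xi+j$. We have $D+\xi+j\le2^j(D+\xi)$ and $\sum_{j\ge1}e^{-j}<1$. If $C_2$ is large enough, then with probability at least $1-e^{-\xi}$,
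$$Z(r_j)\le C\big(C_2^{-1/2}+C_2^{-1}\big)2^j\varepsilon\le2^{j-2}\varepsilon\qquad\text{for all }j\ge1.$$

On this event, suppose $2^{j-1}\varepsilon<\mathcal E(\widehat f)\le2^j\varepsilon$ for some $j\ge1$. Condition 1 places $\widehat f$ in $\mathcal B_{r_j}$, so
$$\mathcal E(\widehat f)\le\Delta+Z(r_j)\le\Delta+\mathcal E(\widehat f)/2.$$
Thus $\mathcal E(\widehat f)\le\max\{\varepsilon,2\Delta\}$ in every case. ∎

## Appendix E. Proof of Theorem 4

Let $c_1\le1$ be the constant in the bound on $\log M$ in Lemma 2, and set $r^2=c_1d^2\Gamma^-(n)/n$. Choose $n_d$ so that every $n\ge n_d$ satisfies
$$d^2\log(2+n)\le\sqrt n,\qquad n^{-1/4}\le r_d.$$
When $r_d=d^{-C}$, a fixed power of $d$ suffices. Then $r\le n^{-1/4}\le r_d$. By Lemma 2 and (1), there are $P$ and $f_1,\dots,f_M$ with pairwise distances in $[r/4,r]$ and
$$\log M\ge c_1d^2\,\Gamma^-(n^{1/4})\ge nr^2/4.$$

Let $\mathbb P_a$ be the law of the sample in the logistic model $(P,f_a)$. The Kullback–Leibler divergence for one observation equals the corresponding excess risk. By (3),
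$$\mathrm{KL}(\mathbb P_a\,\|\,\mathbb P_1)\le nr^2/8\le\tfrac12\log M.$$
Birgé's form of Fano's lemma [18, Corollary 2.18] states that, for $M\ge2$ and disjoint events $E_1,\dots,E_M$,
$$\min_a\mathbb P_a(E_a)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\sum_{a\ge2}\mathrm{KL}(\mathbb P_a\,\|\,\mathbb P_1)}{(M-1)\log M}\Big\}.$$
In our case the right side is less than $6/7$.

Given an estimator $\widehat f$, let $\bar f$ be its truncation to $[-\omega,\omega]$. The conditional risk is convex in the prediction and is minimized at $f_a(X)\in[-\omega,\omega]$. So truncation does not increase the risk in any of these models.

The events $E_a=\{\|\bar f-f_a\|_P<r/8\}$ are disjoint. Hence, for some $a$, the event $E_a$ fails with $\mathbb P_a$-probability at least $1/7$. When it fails, (3) gives
$$\mathcal E(\widehat f)\ge\mathcal E(\bar f)\ge\frac{\pi'(\omega)}{128}\,r^2=c\,\frac{d^2\,\Gamma^-(n)}n.\qquad∎$$
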